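# A Short Proof of a Corrected Sample Complexity Bound for Bayesian Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Subset selection in Contextual Bandits (CB) asks for a near-optimal set of arms from few observations. Li, Du, and Zhu (2021) introduced the posterior sampling algorithm BRE-R for this task, and their main theorem bounds its stopping time. We show that the bound is false as printed, because its confidence radius ignores the number of draws made by the stopping rule. We enlarge one term of that radius and give a short, self-contained proof of the resulting theorem. The algorithm, the assumptions and the gaps are unchanged, and the remaining terms of the bound improve. The leading coefficient of the new term cannot be reduced. For Gaussian linear bandits with an evenly split error budget, we recover the printed bound up to a factor of 8.

## Introduction

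Many decision problems require a learner to identify a good subset of options from noisy measurements. In a contextual bandit the options share an unknown parameter, so one measurement can inform many comparisons. The learner must decide which comparison to work on and when to stop.

Bayesian Re-sample Exploration (Li, Du, and Zhu 2021) makes both decisions by sampling from the posterior. One draw names a leader, and further draws search for a challenger. If a challenger appears, the learner takes a measurement that helps to separate the two. Otherwise it stops. The main result of that paper, its Theorem 2, bounds the stopping time of the ratio-based version, BRE-R.

This theorem cannot be proved as printed. Its radius makes one draw misleading with probability of order $\delta$, whereas stopping requires more than $\delta^{-2}$ draws to agree when $\delta$ is small. Proposition 1 turns this mismatch into a counterexample. We therefore prove the theorem with one quantity changed, namely the term $\sqrt{2\ln(12m_Z^2/\delta)}$ in the radius.

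The proof rests on one observation. If the leader is not $\varepsilon$-optimal, the very next draw is optimistic about the best set with probability at least the anti-concentration constant $\ell$. Whichever set wins that draw must beat the leader by more than the leader's true gap. One triangle inequality then controls all three gaps in the theorem. Since stopping and making progress can be counted as the same event, a single Chernoff bound finishes the argument.

## Related Work

### Multi-Armed Bandit Problems

Russo (2016) introduced re-sampling as a way to find a challenger, and Shang et al. (2020) gave asymptotic fixed-confidence guarantees for it. Wang and Zhu (2022) obtain finite-time bounds for a different sampling algorithm, which has an empirical leader and independent base arms. They also control the challenger through an optimistic draw, and their analysis includes the number of draws in its radius.

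### Linear and Contextual Bandits

The closest work is Li, Du, and Zhu (2021), and we know of no other analysis of BRE-R. Their proof is deferred to an appendix that is not part of the text available to us, so we can compare only with its outline. That outline divides the steps into those that distinguish target sets and those lost to randomness, and it leads to a bound with three terms. We keep this division but use one counter for all action sets and for stopping. This removes the third term, as well as the factor $K/\ell$ and the dependence on $m_I$ in the second.

Three ideas below come from work on Linear Bandits (LB). The counting argument for ratio-based selection is that of Xu, Honda, and Sugiyama (2018). The use of optimism to force an insufficiently explored choice is due to Agrawal and Goyal (2013). The comparison of a draw with an independent optimistic draw appears in Abeille and Lazaric (2017). We prove everything we use.

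## Problem Formulation

There are $m_I$ action sets and $m_Z\ge2$ target sets $Z_1,\dots,Z_{m_Z}$. Choosing an action set returns an observation whose law depends on an unknown parameter $\theta^*$. Target set $Z_i$ has value $g(Z_i,\theta^*)$, and $i^*$ is the index of a best one. Fix $\varepsilon\ge0$ and $\delta\in(0,1)$, and write

$$
\kappa^{ij}(\theta)=g(Z_i,\theta)-g(Z_j,\theta),\qquad \Delta_i=\kappa^{i^*i}(\theta^*),
$$

$$
G^{ij}=\max\{|\kappa^{ij}(\theta^*)|+\varepsilon,\ \Delta_i,\ \Delta_j\}.
$$

At the start of step $t$, let $p_t$ be the posterior and $\hat\kappa_t^{ij}$ the mean of $\kappa^{ij}$ under it. The $k$th entry of the vector $\boldsymbol n_t$ counts the earlier choices of action set $k$.

## Method

We recall BRE-R and its assumptions, and then state our results.

### Action Set Selection Rule

**Definition 1.** *For $i\ne j$, a variance proxy is a function $h^{ij}:[0,\infty)^{m_I}\to(0,\infty)$ that is non-increasing in each count. It comes with a probability vector $\tilde{\boldsymbol w}^{ij}$ and a decreasing function $\gamma^{ij}$ such that $h^{ij}(s\tilde{\boldsymbol w}^{ij})\le\gamma^{ij}(s)$ for all $s>0$.*

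Put $\sigma_t^{ij}=\sqrt{h^{ij}(\boldsymbol n_t)}$ and $(\gamma^{ij})^{-1}(y)=\inf\{s>0:\gamma^{ij}(s)\le y\}$. We use $\inf\emptyset=\infty$ and $0\cdot\infty=0$.

**Assumption 1.** *For each $\delta'\in(0,1)$, with probability at least $1-\delta'$, all steps $t$ and all pairs $i\ne j$ satisfy*

$$
|\hat\kappa_t^{ij}-\kappa^{ij}(\theta^*)|\le\zeta^{ij}(\delta')\,\sigma_t^{ij}. \tag{1}
$$

We use this only for $\delta'=\delta/3$, and only for steps up to the claimed bound on the stopping time.

**Assumption 2.** *For all steps $t$, pairs $i\ne j$ and $x\ge0$,*

$$
p_t\big(|\kappa^{ij}(\theta)-\hat\kappa_t^{ij}|>x\sigma_t^{ij}\big)\le2e^{-x^2/2}, \tag{2}
$$

$$
p_t\big(\kappa^{ij}(\theta)-\hat\kappa_t^{ij}>x\sigma_t^{ij}\big)\ge\ell^{ij}(x). \tag{3}
$$

At step $t$, BRE-R draws $\theta\sim p_t$. The index $i$ of a best target set under $\theta$ is the *leader*. The algorithm then draws independent re-samples $\theta'\sim p_t$ until the best index $j$ under $\theta'$ satisfies $\kappa^{ji}(\theta')>\varepsilon$. This $j$ is the *challenger*. Having selected the pair $(i,j)$, the algorithm chooses action set

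$$
k\in\operatorname*{argmin}_{k':\,\tilde w_{k'}^{ij}>0}\ n_{t,k'}/\tilde w_{k'}^{ij}. \tag{4}
$$

### Stopping Rule

If $c$ re-samples produce no challenger, BRE-R stops and recommends the leader. Let $\tau$ be the step at which this happens. The prescribed budget is

$$
c=\left\lceil\frac{\ln(1/\delta_1)}{2\delta_2^2}\right\rceil,\qquad \delta_1+\delta_2=\delta. \tag{5}
$$

We call $\delta_1=\delta_2=\delta/2$ the *even split*. Theorem 1 holds for every integer $c\ge1$, so rounding, or counting the leader's draw in the budget, is immaterial.

### Sample Complexity for BRE-R

Write $\zeta^{ij}=\zeta^{ij}(\delta/3)$ and $\ell=\min_{i\ne i^*}\ell^{i^*i}(\zeta^{i^*i})$. We have $\ell\le1$ by (3), and the bounds are vacuous unless $\ell>0$. For $\beta>0$ define

$$
F_k^{ij}(\beta)=\frac12+\tilde w_k^{ij}\,(\gamma^{ij})^{-1}\!\left(\frac{(G^{ij})^2}{(\zeta^{ij}+\beta)^2}\right),\qquad
H(\beta)=\sum_{k=1}^{m_I}\max_{i\ne j}F_k^{ij}(\beta).
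$$

With $\beta_0=\sqrt{2\ln(12m_Z^2/\delta)}$, Theorem 2 of Li, Du, and Zhu (2021) asserts that, with probability at least $1-\delta$,

$$
\tau\le\max\left\{\frac{4H(\beta_0)}{\ell(1-\delta)},\ \frac{16K\ln(2m_I/\delta)}{\ell^2(1-\delta)},\ \frac{8\ln(2/\delta)}{(1-\delta)^2}\right\}. \tag{6}
$$

We have read the printed statement with the following conventions.

- Their $h^{ij}(t,\boldsymbol w)$ is our $h^{ij}(t\boldsymbol w)$. Monotonicity includes fractional counts, since their definition evaluates the proxy at such counts.
- Assumption 1 holds simultaneously over the steps, and Assumption 2 holds at every level $x$.
- The "argmin" defining $\ell$ is a minimum. The radius in $F_k^{ij}$ is printed as $\zeta^{i^*i}$, which is undefined for $i=i^*$, and we read it as $\zeta^{ij}$.
- The constant $K$ is not defined for general problems. We allow any $K\ge1$.
- The challenger test includes $\varepsilon$, as in their text, although their pseudocode omits it.

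The following counterexample does not depend on these choices. It has one action set, two target sets, a common radius $\zeta$ and $\varepsilon=0$.

**Proposition 1.** *Fix $K\ge1$ and $u\in(1,\sqrt2)$. For every sufficiently small $\delta$ there is a Gaussian problem satisfying Assumptions 1 and 2 in which (6) fails with probability greater than $\delta$, for every split in (5). It still fails if $\beta_0$ is replaced by any positive $\beta\le u\sqrt{2\ln(1/\delta)}$. This holds both for a suitable fixed $\theta^*$ and for $\theta^*$ drawn from the prior.*

The replacement for $\beta_0$ is

$$
\beta_1=2a+b,\qquad a=\sqrt{2\ln(64m_Z^2)},\qquad b=\sqrt{2\ln\big(64m_Z^2\max\{c,1/\ell\}\big)}.
$$

Let $Q=H(\beta_1)+m_I/2$. Since every $F_k^{ij}$ is at least $1/2$, we have $Q\le2H(\beta_1)$.

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, BRE-R satisfies*

$$
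\tau\le T:=\frac{16}{\ell}\max\left\{\frac Q9,\ \ln\frac2\delta\right\}
\le\max\left\{\frac{4H(\beta_1)}{\ell},\ \frac{16\ln(2/\delta)}{\ell}\right\}. \tag{7}
$$

*In particular, (6) holds with $\beta_1$ in place of $\beta_0$.*

In the example of Proposition 1 with the even split, $\beta_1=(\sqrt2+o(1))\sqrt{2\ln(1/\delta)}$. Its leading coefficient is therefore the smallest possible. We make no such claim for its dependence on $m_Z$ or $\ell$.

The proof calls a pair *open* while its radius exceeds its gap. At each step where (1) holds, the algorithm stops or selects an open pair with probability at least $15\ell/16$. Open pairs can be selected at most $Q$ times. The Appendix gives the details.

When the variance proxy decays at the usual rate, the original complexity $H(\beta_0)$ can be kept.

**Corollary 1.** *Suppose also that each $s\gamma^{ij}(s)$ is non-increasing, and that some $r\ge3/2$ satisfies $\zeta^{ij}+\beta_1\le r(\zeta^{ij}+\beta_0)$ for all $i\neq j$. Then, with probability at least $1-\delta$,*

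$$
\tau\le\max\left\{\frac{16r^2H(\beta_0)}{9\ell},\ \frac{16\ln(2/\delta)}{\ell}\right\}.
$$

*For $r=3/2$ this implies (6) with its original constants. That value is admissible if the split is even, $\ell\ge\delta^2$, and $\delta$ is below a threshold depending only on $m_Z$.*

## Linear Bandit Example

Each action is now a single arm $\boldsymbol x^k$ with reward law $\mathcal N(\boldsymbol x^{k\top}\theta^*,v^2)$. The differences are linear, $\kappa^{ij}(\theta)=\boldsymbol\xi^{ij\top}\theta$, with each $\boldsymbol\xi^{ij}$ a nonzero vector in the span of the arms. Under the prior $\mathcal N(0,v^2\lambda^{-1}I)$, the posterior of $\kappa^{ij}$ is Gaussian with variance

$$
h^{ij}(\boldsymbol n)=v^2\boldsymbol\xi^{ij\top}\Big(\lambda I+\sum_kn_k\boldsymbol x^k\boldsymbol x^{k\top}\Big)^{-1}\boldsymbol\xi^{ij}.
$$

Thus Assumption 2 holds with $\ell^{ij}=\bar\Phi$, the standard normal upper tail. As in Xu, Honda, and Sugiyama (2018), write $\boldsymbol\xi^{ij}=\sum_k\alpha_k\boldsymbol x^k$ with $\|\alpha\|_1$ minimal, and take

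$$
\tilde w_k^{ij}=|\alpha_k|/\|\alpha\|_1,\qquad \gamma^{ij}(s)=v^2\|\alpha\|_1^2/s.
$$

**Corollary 2.** *In this model, suppose that Assumption 1 holds with one radius $\zeta$ for all pairs and that the split is even. For all $\varepsilon\ge0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\tau\le\max\left\{\frac{32H(\beta_0)}{\ell},\ \frac{16\ln(2/\delta)}{\ell}\right\}.
$$

The correction therefore preserves the order of the bound in the example for which Li, Du, and Zhu instantiate their theorem.

## Conclusion

The published bound for BRE-R needs a radius that reflects the re-sampling budget. With this change, it follows from a comparison of two posterior draws, a count of action choices and one Chernoff bound.

## Appendix

### Proof of Theorem 1

Call step $t$ *accurate* if (1) holds at that step for all pairs, with $\delta'=\delta/3$. Call the pair $(i,j)$ *open* at step $t$ if

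$$
G^{ij}<(\zeta^{ij}+\beta_1)\,\sigma_t^{ij}.
$$

**Lemma 1.** *Given $\theta^*$ and the past, an accurate step stops or selects an open pair with probability at least $15\ell/16$.*

*Proof.* Drop the subscript $t$. Call a draw $\theta$ *$x$-typical* if $|\kappa^{ij}(\theta)-\hat\kappa^{ij}|\le x\sigma^{ij}$ for all pairs. By (2), a draw fails to be $x$-typical with probability at most $2m_Z^2e^{-x^2/2}$. This equals $1/32$ for $x=a$, and $\min\{1/c,\ell\}/32$ for $x=b$.

Condition on an $a$-typical first draw $\theta$, with leader $i$. We claim that, with probability at least $31\ell/32$, either the algorithm stops or its challenger $j$ comes from a $b$-typical draw $\theta'$ with

$$
\kappa^{ji}(\theta')>\max\{\varepsilon,\Delta_i\}. \tag{8}
$$

If $\Delta_i\le\varepsilon$, every challenger satisfies (8). Generate all $c$ re-samples in advance. They are all $b$-typical with probability at least $31/32\ge31\ell/32$.

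If $\Delta_i>\varepsilon$, then $i\ne i^*$, and accuracy gives $\Delta_i\le\hat\kappa^{i^*i}+\zeta^{i^*i}\sigma^{i^*i}$. By (3), with probability at least $\ell-\ell/32$ the first re-sample $\theta'$ is $b$-typical and has $\kappa^{i^*i}(\theta')>\Delta_i$. Its best index $j$ then satisfies

$$
\kappa^{ji}(\theta')\ge\kappa^{i^*i}(\theta')>\Delta_i>\varepsilon.
$$

So $j$ is the challenger and (8) holds. This proves the claim.

It remains to see that such a pair is open. Drop the superscript $ij$. The leader wins the $a$-typical draw, so $0\le\kappa(\theta)\le\hat\kappa+a\sigma$, and hence $|\hat\kappa|-\hat\kappa\le2a\sigma$. Using $\Delta_j=\Delta_i+\kappa(\theta^*)$, then (8), then accuracy and the typicality of $\theta'$, we get

$$
\begin{aligned}
G&\le|\kappa(\theta^*)|+\max\{\varepsilon,\Delta_i\}\\
&<|\kappa(\theta^*)|-\kappa(\theta')\\
&\le(|\hat\kappa|+\zeta\sigma)+(b\sigma-\hat\kappa)\ \le\ (\zeta+2a+b)\sigma.
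\end{aligned}
$$

The total probability is at least $(31/32)^2\ell\ge15\ell/16$. ∎

**Lemma 2.** *On every run, at most $Q$ steps select an open pair.*

*Proof.* Suppose that step $t$ selects an open pair $(i,j)$ and action set $k$. Put $s=n_{t,k}/\tilde w_k^{ij}$ and $y=(G^{ij})^2/(\zeta^{ij}+\beta_1)^2$. Rule (4) gives $\boldsymbol n_t\ge s\tilde{\boldsymbol w}^{ij}$ coordinatewise. If $s>0$, then

$$
\gamma^{ij}(s)\ge h^{ij}(s\tilde{\boldsymbol w}^{ij})\ge h^{ij}(\boldsymbol n_t)>y.
$$

Hence $s\le(\gamma^{ij})^{-1}(y)$, which also holds if $s=0$. Equivalently, $n_{t,k}\le F_k^{ij}(\beta_1)-\frac12$. Each choice of $k$ raises its count by one, so at most $\max_{i\ne j}F_k^{ij}(\beta_1)+\frac12$ such steps choose $k$. Summing over $k$ gives $Q$. ∎

*Proof of Theorem 1.* Condition on $\theta^*$ if it is random, and assume $T<\infty$. Set $X_t=0$ if $t<\tau$, step $t$ is accurate, and its selected pair is not open. Set $X_t=1$ otherwise, and let $S=\sum_{t=1}^{\lfloor T\rfloor}X_t$. By Lemma 1,

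$$
\mathbb E\big[(3/5)^{X_t}\mid\text{past}\big]\le1-\frac25\cdot\frac{15\ell}{16}\le e^{-3\ell/8}.
$$

Iterate this bound and apply Markov's inequality. Since $Q\le9\ell T/16$, $\ \frac38-\frac9{16}\ln\frac53>\frac1{12}$ and $\ell T\ge16\ln(2/\delta)$, we obtain

$$
\mathbb P(S\le Q)\le(5/3)^Qe^{-3\ell(T-1)/8}\le e^{3/8-\ell T/12}\le e^{3/8}(\delta/2)^{4/3}<\frac{2\delta}3.
$$

If $\tau>T$ and all steps up to $T$ are accurate, then $S$ counts only steps that select an open pair, so $S\le Q$ by Lemma 2. By Assumption 1, some step is inaccurate with probability at most $\delta/3$. Therefore $\mathbb P(\tau>T)\le\delta$. ∎

### Proof of Proposition 1

Let $z=\sqrt{2\ln(1/\delta)}$. All asymptotics are for $\delta\to0$, and we use the standard estimate $\ln\bar\Phi(x)\sim-x^2/2$ as $x\to\infty$. Choose constants $\rho\in(u,\sqrt2)$ and $\eta\in(0,1)$ with $\rho+\eta>1+u$.

**The problem.** Take $\varepsilon=0$, a scalar parameter with prior $\mathcal N(\rho z,1)$, and two arms with contexts $x^1=1$ and $x^2=0$. The target sets are $\{1\}$ and $\{2\}$, with $g(\{i\},\theta)=x^i\theta$. The only action set is $\{2\}$, whose reward has law $\mathcal N(x^2\theta^*,1)=\mathcal N(0,1)$. The posterior therefore always equals the prior.

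**The assumptions.** For both ordered pairs take

$$
h\equiv1,\qquad\gamma(s)=1+1/s,\qquad\ell^{ij}=\bar\Phi,\qquad\zeta(\delta')=\max\big\{z,\sqrt{2\ln(2/\delta')}\big\}.
$$

Definition 1 and Assumption 2 hold. At every step, (1) reads $|\theta^*-\rho z|\le\zeta(\delta')$. This holds surely for the fixed parameter $\theta^*=(\rho+\eta)z$, and with probability at least $1-\delta'$ under the prior. Moreover, $\zeta=\zeta(\delta/3)\sim z$ and $\ell=\bar\Phi(\zeta)=\delta^{1+o(1)}$.

**The claimed bound is polynomial in $1/\delta$.** Let $0<\beta\le uz$. This includes $\beta_0$ for small $\delta$, because $\beta_0\sim z$. On the event $A=\{\theta^*\ge(\rho+\eta)z\}$, both gaps $G^{ij}$ equal $\theta^*$, and

$$
\frac{G^{ij}}{\zeta+\beta}\ge\frac{\rho+\eta}{1+u}-o(1).
$$

The limit on the right exceeds $1$. Since $\gamma^{-1}(y)=1/(y-1)$ for $y>1$, we get $H(\beta)=O(1)$. On $A$, the right side of (6), with $\beta$ in place of $\beta_0$, is thus at most $\delta^{-2+o(1)}\le\delta^{-3}$.

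**The algorithm takes longer.** The leader is determined by the sign of the first draw. Each re-sample has the opposite sign, and so produces a challenger, with probability at least $p=\bar\Phi(\rho z)=\delta^{\rho^2+o(1)}$. Every split gives $c\ge\ln(1/\delta)/(2\delta^2)\ge\delta^{-2}$ for small $\delta$. Since $\rho^2<2$,

$$
\mathbb P(\tau\le\delta^{-3}\mid\theta^*)\le\delta^{-3}(1-p)^c\le\delta^{-3}\exp\big(-\delta^{\rho^2-2+o(1)}\big)\longrightarrow0,
$$

uniformly in $\theta^*$. For the fixed parameter, the bound therefore fails with probability tending to $1$. Under the prior, it fails with probability at least

$$
(1-o(1))\,\mathbb P(A)=(1-o(1))\,\bar\Phi(\eta z)=\delta^{\eta^2+o(1)}>\delta.\qquad∎
$$

*Remark.* The observations need not be uninformative. Use the action set $\{1\}$ with noise variance $v^2$, and take $h(n)=(1+n/v^2)^{-1}$ and $\gamma(s)=h(s)+1/s$. Then $\gamma$ decreases to zero, Assumption 2 holds, and the claimed bound is no larger than before. For fixed $\delta$ and $v\to\infty$, the posterior means and variances in the first $\delta^{-3}$ steps converge in probability to those of the prior. The estimates above have slack. So, for large $v$, Assumption 1 holds at level $\delta/3$ over this horizon and the bound still fails.

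### Proof of Corollary 1

The decay condition gives $\gamma(r^2s)\le\gamma(s)/r^2$, and hence $\gamma^{-1}(y/r^2)\le r^2\gamma^{-1}(y)$. Since $\gamma^{-1}$ is non-increasing and $r^2\ge2$,

$$
F_k^{ij}(\beta_1)+\tfrac12\le1+r^2\big(F_k^{ij}(\beta_0)-\tfrac12\big)\le r^2F_k^{ij}(\beta_0).
$$

Thus $Q\le r^2H(\beta_0)$, and (7) gives the bound.

For the last claim, the even split gives $c=\lceil2\ln(2/\delta)/\delta^2\rceil\ge\delta^{-2}\ge1/\ell$. The ratio $\beta_1/\beta_0$ then depends only on $m_Z$ and $\delta$, and it tends to $\sqrt2<3/2$ as $\delta\to0$. ∎

### Proof of Corollary 2

We first check Definition 1, dropping the superscript $ij$. Monotonicity of $h$ holds because inversion reverses the order on positive definite matrices. Let $M=\lambda I+s\sum_k\tilde w_k\boldsymbol x^k\boldsymbol x^{k\top}$ and $\boldsymbol y=M^{-1}\boldsymbol\xi$. By Cauchy–Schwarz,

$$
(\boldsymbol\xi^\top\boldsymbol y)^2\le\|\alpha\|_1^2\sum_k\tilde w_k(\boldsymbol x^{k\top}\boldsymbol y)^2\le\frac{\|\alpha\|_1^2}{s}\,\boldsymbol y^\top M\boldsymbol y=\frac{\|\alpha\|_1^2}{s}\,\boldsymbol\xi^\top\boldsymbol y.
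$$

Hence $h(s\tilde{\boldsymbol w})=v^2\boldsymbol\xi^\top\boldsymbol y\le\gamma(s)$. Also $s\gamma(s)$ is constant, as Corollary 1 requires.

Next, $(\zeta+x)^2/2\le\zeta^2+x^2$ gives

$$
\ell=\bar\Phi(\zeta)\ge\frac{e^{-\zeta^2}}{\sqrt{2\pi}}\int_0^\infty e^{-x^2}\,dx\ge\frac{e^{-\zeta^2}}3.
$$

The even split gives $c\le3/\delta^3$, because $\ln(2/\delta)\le1/\delta$. Therefore

$$
b^2\le2\zeta^2+2\ln(192m_Z^2/\delta^3)\le2\zeta^2+3\beta_0^2.
$$

Since $64m_Z^2\le(12m_Z^2)^{3/2}$ for $m_Z\ge2$, we also have $a^2\le\frac32\beta_0^2$. It follows that

$$
\zeta+\beta_1\le(1+\sqrt2)\zeta+(\sqrt6+\sqrt3)\beta_0\le\sqrt{18}\,(\zeta+\beta_0).
$$

Corollary 1 with $r^2=18$ gives the result. ∎
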